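# A quarter of a derivative: the minimax rate of nonlinear recovery in generative models with an unknown measurement distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a unit vector in the range of an $L$-Lipschitz generative model $G:\mathcal B^k(r)\to\mathbb R^d$ from nonlinear measurements. Wei, Yang and Wang (2019) reach accuracy $\varepsilon$ with $\mathcal O(H/\varepsilon^2)$ samples, where $H=k\log(Lr/\varepsilon)$. They require a known measurement density with a subgaussian score, more than four moments of the response, and a differentiable link with a nonzero first or second Stein coefficient. We remove these requirements. Here the link is any measurable, locally nonconstant channel, and the response needs no moments. The measurement distribution is unknown. It has a fractional moment, and its planar marginals are positive and $s$-Hölder on a fixed disk. For every $s\in(0,1]$ other than $1/4$, we prove that the minimax sample size is of order
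$$H\varepsilon^{-2}+\sqrt H\,\varepsilon^{-1/(2s)}.$$
At $s=1/4$ our bounds match up to a factor $\log^{3/2}(1/\varepsilon)$. Thus the rate for a known density persists when the unknown density has more than a quarter of a derivative, and it fails below a quarter.

## 1. Introduction

Let $\mathbf x\in\mathbb R^d$, $d\ge 2$, be a random measurement vector, and let the response follow the single index model
$$y=f\big(\langle \mathbf x,G(\theta^*)\rangle,\ \xi\big).\tag{1}$$
The generator $G:\mathbb R^k\to\mathbb R^d$ is known, the measurable link $f$ is unknown, and the noise $\xi$ is independent of $\mathbf x$. From $m$ independent copies of $(\mathbf x,y)$ we want to estimate $\beta:=G(\theta^*)$. The link can absorb scale and sign, so we take $\|\beta\|_2=1$ and estimate $\beta$ up to sign.

For non-Gaussian $\mathbf x$, Wei, Yang and Wang (2019, Theorems 3.1 and 4.1) give the sample bound $\mathcal O(k\varepsilon^{-2}\log(Lr/\varepsilon))$. Their estimators correlate a truncated response with the score $S_p=-\nabla p/p$ of the density of $\mathbf x$, or with its second order analogue. They assume that

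- $p$ is known and differentiable, with i.i.d. coordinates and a subgaussian score;
- $y\in L_q$ for some $q>4$;
- $f$ is differentiable, and either $\mathbb E f''\neq0$, or $\mathbb E f'\ne0$ and $(\mathbb Ef')\beta$ lies in the range of $G$.

Knowledge of $p$ is the hardest of these to give up. Fine oscillations of an unknown density can multiply fine oscillations of the link and imitate a change of direction. This paper determines the cost of that effect.

### 1.1. Related works

Bora et al. (2017) introduced generative priors to compressed sensing. Lower bounds for the linear model are due to Liu and Scarlett (2020b) and Kamath et al. (2020). Later guarantees for an unknown link use Gaussian measurements. They cover nondifferentiable links (Liu and Scarlett, 2020a), responses with four moments (Liu and Liu, 2022), misspecified phase retrieval (Liu et al., 2022), and uniform recovery (Chen et al., 2023). Without a prior, Damian et al. (2024) show that order $d/\varepsilon^2$ Gaussian measurements suffice statistically for links of any generative exponent.

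For non-Gaussian measurements, high-dimensional results use elliptical symmetry (Goldstein et al., 2018; Eftekhari et al., 2021), use a known score (Yang et al., 2017), or incur a bias (Goldstein and Wei, 2016). Tian (2026) plugs in an estimated score. In fixed dimension, root-$m$ estimation with an unknown design is classical for smooth links (Härdle and Stoker, 1989; Powell et al., 1989; Ichimura, 1993; Hristache et al., 2001). We know of no earlier minimax rate for the index when the link is merely measurable and the density is unknown and rough.

Several of our tools have precedents. Smoothness $1/4$ is the root-$m$ threshold for quadratic functionals of a univariate density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Robins et al. (2009) prove lower bounds by perturbing two nuisance functions with the same random signs. Related constructions appear in conditional independence testing (Shah and Peters, 2020; Neykov et al., 2021). Differences of responses matched on an index are used in model checks (Fan and Li, 1996; Maistre and Patilea, 2014). Estimation by pairwise tests on a net follows Birgé (2006), and our use of medians over blocks follows Lugosi and Mendelson (2019).

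### 1.2. Our contributions

Let $H=k\log(Lr/\varepsilon)$, and let $s$ be the Hölder exponent of the planar marginals of $\mathbf x$.

- For $s>1/4$ we attain $m=\mathcal O(H/\varepsilon^2)$ without any of the three assumptions listed above. The entries of $\mathbf x$ may be dependent and heavy-tailed, and the score need not exist.
- For $s<1/4$ the same method attains $m=\mathcal O(H\varepsilon^{-2}+\sqrt H\varepsilon^{-1/(2s)})$.
- We prove that both terms are necessary. When the distribution is known, the first term suffices for every $s>0$. The second term is therefore the price of not knowing it.

Our method compares two candidate directions by testing each against the other. The bias of each test can be much larger than $\varepsilon$. The key lemma shows that it is nevertheless a small fraction of the evidence against the wrong direction.

### 1.3. Notations

We write $\mathcal S^{d-1}$ for the unit sphere and $\mathcal B^k(r)$ for the closed centered ball of radius $r$ in $\mathbb R^k$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Lebesgue $L_2$ norm of a function. For a random variable, $\|Y\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Y|^q)^{1/q}$. For unit vectors, let
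$$\operatorname{dist}(a,b)=\sqrt{1-\langle a,b\rangle^2}=\|aa^T-bb^T\|_F/\sqrt2 .$$
Then $\operatorname{dist}(a,b)\le\min_\pm\|a\pm b\|\le\sqrt2\operatorname{dist}(a,b)$. A *planar projection* is a matrix $P\in\mathbb R^{2\times d}$ with orthonormal rows. For $a\in\mathbb R^2$, the vector $a^\perp$ is its rotation by $\pi/2$. For a function on $\mathbb R$ we put $\widehat F(j)=\int F(u)e^{\mathrm iju}du$. We regard $\mathbb C^N$ as the Euclidean space $\mathbb R^{2N}$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on the parameters $s,M,\rho$ defined below. They may change from line to line.

## 2. Model definitions

### 2.1. Measurement distribution

For $s\in(0,1]$ and $M\ge1$, let $\mathcal P$ be the set of functions $p$ on $\mathcal B^2(5)$ such that
$$M^{-1}\le p\le M,\qquad |p(X)-p(X')|\le M\|X-X'\|^s .$$

**Assumption 2.1.** *(i) For every planar projection $P$, the restriction of the law of $P\mathbf x$ to $\mathcal B^2(5)$ has a density in $\mathcal P$. (ii) For some $\Gamma\ge2$, we have $\mathbb E|\langle\mathbf x,v\rangle|^s\le\Gamma$ for all $v\in\mathcal S^{d-1}$.*

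Part (ii) is used only to discretize the range of $G$. Under it, a subgaussian score implies part (i), as we prove in Section 10.

**Proposition 2.1.** *Suppose $\mathbf x$ has a density $p\in W^{1,1}(\mathbb R^d)$ with $\|\langle S_p(\mathbf x),v\rangle\|_{\psi_2}\le K_0$ for all unit $v$. If (ii) holds with $s=1/2$, then (i) holds with $s=1/2$ and with $M$ depending only on $K_0$ and $\Gamma$.*

In particular, the designs of Wei et al. (2019) with centered, finite-variance entries satisfy Assumption 2.1 with $s=1/2$ and constants free of $d$.

### 2.2. Link function and a local Stein's identity

For measurable $g:\mathbb R\to[0,1]$, define
$$\operatorname{osc}(g)=\max_{I}\Big|\int_I g-\frac{|I|}2\int_{-1}^1g\Big|,$$
where $I$ ranges over the subintervals of $[-1,1]$. Let $g_t(u)=\mathbb P(f(u,\xi)\le t)$.

**Assumption 2.2.** *For some $t\in\mathbb R$, $\operatorname{osc}(g_t)\ge\rho>0$.*

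**Remark 2.1.** Some $\rho>0$ works unless the law of $f(u,\xi)$ is the same for almost all $u\in[-1,1]$. A link that varies only farther from the origin is handled by rescaling $\mathbf x$, which preserves the hypotheses of Proposition 2.1. If the law varies nowhere, then $y$ is independent of $\mathbf x$ and both Stein coefficients vanish. So, after rescaling, Assumption 2.2 covers the first and second order links of Wei et al. (2019).

Fix smooth functions $\chi,\psi\ge0$ on $\mathbb R$. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The function $\psi$ is supported in $[-1,1]$ and has integral $1$. For $a,b\in\mathcal S^1$ with $\Delta=\operatorname{dist}(a,b)$, write $u=\langle X,a\rangle$ and $w=\langle X,a^\perp\rangle$. For $j\in\mathbb Z$ and $X,X'\in\mathbb R^2$, set
$$\Phi_j(X)=\frac{\partial_{b^\perp}\big[\chi(u)e^{\mathrm iju}\psi(w)\big]}{1+\Delta|j|}
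=\frac{\langle a,b^\perp\rangle(\chi'+\mathrm ij\chi)(u)\psi(w)+\langle a,b\rangle\chi(u)\psi'(w)}{1+\Delta|j|}\,e^{\mathrm iju},\tag{2}$$
$$K(X,X')=\varepsilon^{-1}\psi\big(\langle X'-X,b\rangle/\varepsilon\big)\,\psi(\langle X',b^\perp\rangle).$$
The product $\Phi_j(X)K(X,X')$ is supported in $\mathcal B^2(3)\times\mathcal B^2(4)$. Since $\Phi_j$ is a derivative along $b^\perp$, every bounded measurable $g$ satisfies
$$\int g(\langle X,b\rangle)\Phi_j(X)\,dX=0.\tag{3}$$
This is our version of Stein's identity. The ratio $\Phi_j/p$ plays the role of the score, and no derivative of $p$ or $g$ appears.

## 3. Main results on upper bounds

### 3.1. Theoretical results for Lipschitz generative models

Let $G$ be $L$-Lipschitz, let $\theta^*\in\mathcal B^k(r)$, and assume $Lr\ge1$. Fix $\varepsilon\in(0,1/2]$ and $\eta\ge1$, and put
$$\mathcal K=G(\mathcal B^k(r))\cap\mathcal S^{d-1},\qquad H=k\log(Lr\Gamma/\varepsilon)+\eta .$$
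The estimator uses small constants $\kappa,c_1\in(0,1)$ and large constants $C_0,\dots,C_3$. They depend only on $s,M,\rho$ and are fixed in Section 5.1. Define
$$\sigma=\frac s2+\frac18,\qquad Z(J)=\int_{1/(2J)}^1t^{2s-2\sigma-1}dt .$$
Let $J$ be the least integer $J\ge1/\kappa$ with $Z(J)J^{-2\sigma}\le\kappa^2\varepsilon^2$, and set
$$\lambda^2=\kappa^2/Z(J),\qquad W_j=1+\lambda^2(|j|\wedge J)^{2\sigma},\qquad \delta^s=\frac{c_1\varepsilon^3}{\Gamma J^{3/2}}.\tag{4}$$
Note that $\lambda^2\le2$ and $W_J\ge\varepsilon^{-2}$.

Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal K$, and let $B=\lceil C_2H\rceil$. Split the data into a pilot sample of size $m_0=\lceil C_1B\rceil$ and $2B$ blocks of size $2\ell$, where $\ell=\lfloor(m-m_0)/(4B)\rfloor$. Let $\mathcal T$ be the set of pilot responses.

Every two points of $\mathcal N$ with $\operatorname{dist}\ge\varepsilon$ play a match. If necessary, change the sign of one so that their inner product is nonnegative. Fix a planar projection $P$ whose row space contains both. Call their images $a,b\in\mathcal S^1$, and write $X_i=P\mathbf x_i$. The match has three steps.

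*Step 1: a crude density estimate.* Let $\alpha^s=\kappa/(11M^2)$. Fix a finite $\alpha$-net $\mathcal Z$ of $\mathcal B^2(4)$. Fix also a finite set $\mathcal P_0\subset\mathcal P$ that is $M\alpha^s$-dense in the supremum norm, which exists by the Arzelà–Ascoli theorem. Put
$$F_z(X)=\alpha^{-2}\psi\big((X^{(1)}-z^{(1)})/\alpha\big)\,\psi\big((X^{(2)}-z^{(2)})/\alpha\big),$$
and let $\tilde p(z)$ be the pilot average of $F_z(X_i)$. Choose $\hat p\in\mathcal P_0$ to minimize $\max_{z\in\mathcal Z}|\hat p(z)-\tilde p(z)|$.

*Step 2: block statistics.* Let
$$h_j(X,X')=\frac{\Phi_j(X)K(X,X')}{\hat p(X)\hat p(X')},$$
extended by zero off $\mathcal B^2(3)\times\mathcal B^2(4)$. For $t\in\mathcal T$, each block produces the vector
$$V=\Big(\frac{W_j^{-1/2}}{\ell^2}\sum_{1\le i\le\ell<i'\le2\ell}\big(\mathbf 1\{y_i\le t\}-\mathbf 1\{y_{i'}\le t\}\big)h_j(X_i,X_{i'})\Big)_{|j|\le J}.\tag{5}$$

*Step 3: comparison.* Call these vectors $V_1,\dots,V_{2B}$. For nonempty $S\subset\{1,\dots,B\}$, let $V_S$ be their average over $S$. Write $\|z\|_\Lambda^2=\langle z,\Lambda z\rangle=\sum_j|z_j|^2/W_j$ and $\nu^2=C_3/\ell$. Define
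$$Q_t(a,b)=\min_{|S|\ge B/2}\ \max_{\emptyset\ne S'\subset S}\Big\{\operatorname*{median}_{B<i\le2B}\langle V_{S'},V_i\rangle-C_0\nu\|V_{S'}\|_\Lambda\Big\}.\tag{6}$$
The evidence against $b$ is $Q(a,b)=\max_{t\in\mathcal T}Q_t(a,b)$. Compute $Q(b,a)$ by exchanging the roles of $a$ and $b$. The point with more evidence against it loses, with ties broken by a fixed rule.

The estimator $\hat\beta$ is a point of $\mathcal N$ that loses no match. If there is none, it is an arbitrary point of $\mathcal N$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Put $R_s(\varepsilon)=\varepsilon^{-1/(2s)}$ for $s\ne1/4$, and $R_{1/4}(\varepsilon)=\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$. There is a constant $C=C(s,M,\rho)$ such that, if*
$$m\ge C\Big(\frac H{\varepsilon^2}+\sqrt H\,R_s(\varepsilon)\Big),\tag{7}$$
*then $\operatorname{dist}(\hat\beta,G(\theta^*))\le2\varepsilon$ with probability at least $1-e^{-\eta}$. In particular, for $s>1/4$ it suffices that*
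$$m\ge C\varepsilon^{-2}\big(k\log(Lr\Gamma/\varepsilon)+\eta\big).$$

The second term of (7) disappears when the distribution is known.

**Proposition 3.1.** *If the law of $\mathbf x$ is known, a variant of the estimator has the same guarantee for every $s\in(0,1]$ as soon as $m\ge CH/\varepsilon^2$.*

**Remark 3.1.** These are statistical guarantees. The estimator searches a net whose size can be exponential in $H$, and we claim no polynomial running time. It uses the bounds $s,M,\rho,\Gamma$. Its constants are expressed through $M$ and $\rho$, so they are not directly comparable with those of Wei et al. (2019), who also do not need Assumption 2.1(ii).

### 3.2. Theoretical results for ReLU generative models

Now let $G(\theta)=(\mathbf W_n(\cdots(\mathbf W_1\theta)_+\cdots)_+)_+$ have $n$ layers of width at most $d$, where $k\le d$. We allow any $\theta^*\in\mathbb R^k$ and take $\mathcal K=G(\mathbb R^k)\cap\mathcal S^{d-1}$.

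**Theorem 3.2.** *For this generator, Theorem 3.1 and Proposition 3.1 hold with*
$$H=kn\log(ed/k)+k\log(\Gamma/\varepsilon)+\eta .$$

For $s>1/4$, fixed $\eta$ and $\varepsilon\ge\Gamma(ed/k)^{-n}$, the sample size is $\mathcal O(kn\varepsilon^{-2}\log(ed/k))$. The corresponding bound of Wei et al. (2019), with a known score, is $\mathcal O(kn\varepsilon^{-2}\log d)$.

## 4. Main results on lower bounds

The next theorem shows that both terms of (7) are needed, even for binary responses.

**Theorem 4.1.** *There are absolute constants $M_*,C_*,c_*>0$ with the following property. Let $s\in(0,1]$, $M\ge M_*$, $\Gamma\ge2$, $\rho\le1/100$, $Lr\ge1$ and $\varepsilon\le c_*$. Put $H_0=k\log(Lr/\varepsilon)$, and let $d\ge C_*H_0$. Then there is an $L$-Lipschitz $G:\mathbb R^k\to\mathbb R^d$ for which the following holds. If an estimator has $\operatorname{dist}(\hat\beta,G(\theta^*))\le2\varepsilon$ with probability at least $2/3$ in every model (1) with $\theta^*\in\mathcal B^k(r)$ that satisfies Assumptions 2.1 and 2.2, then*
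$$m\ge c_*\big(H_0\varepsilon^{-2}+\sqrt{H_0}\,\varepsilon^{-1/(2s)}\big).$$

**Remark 4.1.** For fixed $M,\rho,\Gamma$ in this range and $s\ne1/4$, Theorems 3.1 and 4.1 determine the worst-case sample size up to a constant, jointly in $k$, $Lr$ and $\varepsilon$. At $s=1/4$ they also match whenever $H_0\ge\log^3(1/\varepsilon)$.

## 5. Proofs of main results

We derive the upper bounds from three lemmas, which are proved in the supplementary Sections 7–9. We then prove the lower bound.

### 5.1. Proof of Theorem 3.1

Let $a,b\in\mathcal S^1$ satisfy $\langle a,b\rangle\ge0$ and $\Delta=\operatorname{dist}(a,b)\ge\varepsilon$. For $p\in\mathcal P$, a measurable $g:\mathbb R\to[0,1]$ and $v\in\{a,b\}$, define
$$T(g,v)=\Big(W_j^{-1/2}\iint\big[g(\langle X,v\rangle)-g(\langle X',v\rangle)\big]h_j(X,X')p(X)p(X')\,dX\,dX'\Big)_{|j|\le J}.$$
This is the mean of (5) when the planar density is $p$ and the true direction is $v$. Also define
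$$\gamma_j=\int g(u)\big(\chi(u)e^{\mathrm iju}\big)'du,\qquad A(g)^2=\sum_{|j|\le J}\frac{\Delta^2|\gamma_j|^2}{W_j(1+\Delta|j|)^2}.$$
The quantity $A(g)$ is unchanged when $a$ and $b$ are exchanged. The following lemma is the key step.

**Lemma 5.1.** *Let $p,\hat p\in\mathcal P$ satisfy $|p/\hat p-1|\le\kappa$ on $\mathcal B^2(4)$. Then*
$$\|T(g,b)\|\le C\kappa\,(A(g)+\Delta),\qquad \|T(g,a)\|\ge A(g)-C\kappa\,(A(g)+\Delta).$$
*If $\operatorname{osc}(g)\ge\rho/2$ and $\kappa\le c$, then $A(g)\ge c\Delta$. The constants do not depend on $\kappa$.*

The other two lemmas control the sampling error.

**Lemma 5.2.** *There is $C_3=C_3(M)$ such that, if $\ell\varepsilon\ge1$, then conditionally on the pilot sample the vector (5) satisfies $\operatorname{Var}\langle z,V\rangle\le C_3\ell^{-1}\|z\|_\Lambda^2$ for all $z$.*

**Lemma 5.3.** *Let $V_1,\dots,V_{2B}$ be i.i.d. vectors in a Euclidean space, with mean $\mu$. Suppose $\operatorname{Var}\langle z,V_1\rangle\le\nu^2\|z\|_\Lambda^2$ for all $z$, where $0\preceq\Lambda\preceq I$. For suitable absolute constants $C_0$ and $C$, the statistic $Q$ in (6) satisfies, with probability at least $1-e^{-B}$,*
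$$\big|Q-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C\nu^2\big(1+\|\Lambda\|_F/\sqrt B\big).$$

We fix the constants in the order $\kappa,c_1,C_1,C_2$. The choice of $\kappa$ is made at (11) and involves only the constants of Lemma 5.1.

**Sizes of the parameters.** If $s<1/4$, then $s<\sigma<1/4$ and $Z(J)\le CJ^{2\sigma-2s}$, so $J\le C\varepsilon^{-1/s}$. If $s\ge1/4$, then $\sigma\ge1/4$ and $Z(J)\le\log(2J)$, so $J\le C\varepsilon^{-5}$. If $s>1/4$, we also have $Z(J)\le C$ and $4\sigma>1$. Therefore
$$\|\Lambda\|_F^2\le C\Big(1+Z(J)^2\sum_{j=1}^Jj^{-4\sigma}\Big)\le
\begin{cases}C,&s>1/4,\\ C\log^3(1/\varepsilon),&s=1/4,\\ C\varepsilon^{4-1/s},&s<1/4.\end{cases}\tag{8}$$
In all cases $\log(1/\delta)\le C\log(\Gamma/\varepsilon)$. Preimages of the points of $\mathcal N$ are $\delta/L$-separated in $\mathcal B^k(r)$, so
$$\log|\mathcal N|\le k\log(1+2Lr/\delta)\le CH.\tag{9}$$

**The set $\mathcal T$ contains an informative threshold.** Let $t$ be as in Assumption 2.2. Assumption 2.1 gives $\mathbb P(\langle\mathbf x,\beta\rangle\in E)\ge2|E|/M$ for Borel sets $E\subset[-1,1]$. Hence, for $-\infty\le t'\le t$,
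$$\operatorname{osc}(g_{t'})\ge\rho-\int_{-1}^1(g_t-g_{t'})\ge\rho-\tfrac M2\,\mathbb P(t'<y\le t).$$
Taking $t'=-\infty$ gives $\mathbb P(y\le t)\ge2\rho/M$. So there is $t_1\le t$ with
$$\mathbb P(t_1<y\le t)\le\rho/M\le\mathbb P(t_1\le y\le t).$$
Every $t'\in[t_1,t]$ has $\operatorname{osc}(g_{t'})\ge\rho/2$. If $C_1\ge M/\rho$, then $\mathcal T$ meets $[t_1,t]$ with probability at least $1-e^{-B}$. We work on this event.

**Reduction to the plane.** Choose $\beta_0\in\mathcal N$ with $\|\beta_0-\beta\|\le\delta$, and consider one of its matches, labelled so that $a=P\beta_0$. If the sign of $\beta_0$ was changed for this match, replace $(\beta,f(u,\xi))$ by $(-\beta,f(-u,\xi))$. This changes neither the data nor $\operatorname{osc}(g_t)$.

Let $O$ be a rotation with $O\beta=\beta_0$ and $\|O-I\|_{\rm op}\le\delta$. Put $X=P\mathbf x$ and $X^\circ=PO\mathbf x$. Since $PO$ is a planar projection, $X^\circ$ has a density $p^\circ\in\mathcal P$ on $\mathcal B^2(5)$. Moreover,
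$$\langle X^\circ,a\rangle=\langle\mathbf x,\beta\rangle,\qquad\mathbb E\|X-X^\circ\|^s\le2\Gamma\delta^s.$$
The function $F_z$ is $s$-Hölder with constant $C\alpha^{-3}$. Thus, for $z\in\mathcal B^2(4)$,
$$|\mathbb EF_z(X)-p^\circ(z)|\le2M\alpha^s+C\alpha^{-3}\Gamma\delta^s.\tag{10}$$
For small $c_1$ the right side is at most $3M\alpha^s$. For large $C_1$, Hoeffding's inequality then gives $\max_{\mathcal Z}|\tilde p-p^\circ|\le4M\alpha^s$ with probability at least $1-e^{-B}$.

On that event, some member of $\mathcal P_0$ is within $5M\alpha^s$ of $\tilde p$ on $\mathcal Z$. So $|\hat p-p^\circ|$ is at most $9M\alpha^s$ on $\mathcal Z$, and at most $11M\alpha^s$ on $\mathcal B^2(4)$. Hence $|p^\circ/\hat p-1|\le\kappa$ there, and Lemma 5.1 applies with $p=p^\circ$.

Condition on the pilot sample. Let $\mu_t(a,b)$ and $\mu_t(b,a)$ be the means of (5) for the two orders. Each $h_j$ is $s$-Hölder on $\mathbb R^4$ with constant $CJ\varepsilon^{-2}$. Replacing $X$ by $X^\circ$ therefore moves either mean by at most $CJ^{3/2}\varepsilon^{-2}\Gamma\delta^s$, which is at most $\kappa\varepsilon$ for small $c_1$. After this replacement the means have the form treated in Lemma 5.1, because $\mathbb P(y\le t\mid X^\circ)=g_t(\langle X^\circ,a\rangle)$.

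**The point $\beta_0$ wins.** Let $A_*=\max_{t\in\mathcal T}A(g_t)$. By Lemma 5.1, $A_*\ge c\Delta\ge c\varepsilon$. Apply the lemma to both orders. For a sufficiently small $\kappa$, we obtain
$$\max_{t\in\mathcal T}\|\mu_t(a,b)\|\ge\tfrac34A_*,\qquad\max_{t\in\mathcal T}\|\mu_t(b,a)\|\le\tfrac14A_*.\tag{11}$$
If the constant in (7) is large enough, then $\ell\ge m/(16B)\ge1/\varepsilon$. By (7) and (8), the additive error in Lemma 5.3 is then at most
$$C\,\frac{B+\sqrt B\,\|\Lambda\|_F}m\le\frac{A_*^2}{16}.$$
Lemmas 5.2 and 5.3 now show that, with conditional probability at least $1-2m_0e^{-B}$,
$$Q(a,b)\ge\tfrac7{32}A_*^2>\tfrac5{32}A_*^2\ge Q(b,a).$$

By a union bound, $\beta_0$ wins all its matches except with probability $(1+|\mathcal N|(1+2m_0))e^{-B}$. By (9), this is at most $e^{-\eta}$ for large $C_2$. When $\beta_0$ wins all its matches, an undefeated point exists, and no undefeated point has played against $\beta_0$. Hence $\operatorname{dist}(\hat\beta,\beta)\le\varepsilon+\delta\le2\varepsilon$. ∎

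### 5.2. Proofs of Proposition 3.1 and Theorem 3.2

For Proposition 3.1, let $\hat p$ be the true density of $P\mathbf x$. Take $W_j=1$, and let $J$ be the constant $N(\rho)$ from Section 7. Inequality (10) holds for every $\alpha\le1/2$, and also $|\mathbb EF_z(X)-\hat p(z)|\le2M\alpha^s$. Choose $\alpha^s=c\kappa\varepsilon$ and $\delta^s=c\kappa\varepsilon^3\alpha^3/\Gamma$. Then $|p^\circ/\hat p-1|\le\kappa\varepsilon$ on $\mathcal B^2(4)$, and (9) still holds.

Since $\iint|\Phi_j|K\le C$, both means are now within $C\kappa\varepsilon$ of the main terms $T^\circ$ computed in Section 7. These have norms $A(g_t)$ and $0$. The lower bound on $A(g)$ proved there also holds with $W_j=1$. This gives (11), and now $\|\Lambda\|_F\le C$. The rest of the proof is unchanged. ∎

For Theorem 3.2, note that the generator entered only through (9). By Sauer's lemma, $d$ linear functionals on $\mathbb R^k$ have at most $(ed/k)^k$ patterns of strict positivity. By induction over the layers, the range of $G$ lies in a union of at most $(ed/k)^{kn}$ subspaces of dimension at most $k$, as in Bora et al. (2017). Thus $|\mathcal N|\le(ed/k)^{kn}(3/\delta)^k$, which gives (9) with the stated $H$. ∎

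### 5.3. Proof of Theorem 4.1

All constants in this proof are absolute. We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Varshamov–Gilbert bound.* For $D\ge8$, the space $\mathbb R^D$ contains at least $2^{D/8}$ unit vectors at mutual distance at least $1/\sqrt2$.
- *Fano's inequality.* If a test identifies one of $N\ge8$ laws $\mathbb Q_i$ with average success probability at least $2/3$, then $\max_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)\ge\frac13\log N$ for every law $\mathbb Q_0$.

**The generator.** In this proof let $\alpha=10\varepsilon$. Let $\theta_1,\dots,\theta_N$ be a maximal $2\alpha/L$-separated subset of $\mathcal B^k(r)$. Volume comparison gives $cH_0\le\log N\le CH_0$, and $N\ge8$ for small $c_*$. Since $d\ge C_*H_0$, we can choose unit vectors $v_1,\dots,v_N$ orthogonal to $e_1$ at mutual distance at least $1/\sqrt2$. Put
$$G(\theta)=\sqrt{1-\alpha^2}\,e_1+\sum_i\big(\alpha-L\|\theta-\theta_i\|\big)_+v_i .$$
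The summands are $L$-Lipschitz and nonzero on disjoint open balls, so $G$ is $L$-Lipschitz. The unit vectors $\beta_i=G(\theta_i)$ satisfy $\operatorname{dist}(\beta_i,\beta_{i'})\ge5\varepsilon$ for $i\ne i'$. An estimator as in the theorem therefore identifies $i$ with probability at least $2/3$.

**The reference law.** Under $\mathbb P_0$, let $\mathbf x$ be standard Gaussian, and let $y\in\{-1,1\}$ have conditional mean $\sin(x_1)/12$. Fix $i$ and put $z=\langle\mathbf x,\beta_i\rangle$. Then $x_1=\sqrt{1-\alpha^2}\,z+\alpha w$, where $w$ is the coordinate of $\mathbf x$ along a unit vector orthogonal to $\beta_i$. Define
$$\bar g(z)=\mathbb E_0[y\mid z]=\tfrac1{12}e^{-\alpha^2/2}\sin\big(\sqrt{1-\alpha^2}\,z\big),\qquad q(\mathbf x)=\tfrac1{12}\sin x_1-\bar g(z).$$
The function $q$ is $\frac16$-Lipschitz, and
$$\mathbb E_0[q\mid z]=0,\qquad|q|\le\min\{1/6,\ \alpha(1+|w|)/12\}.\tag{12}$$

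A binary response whose conditional mean depends only on $z$ has the form (1), with a uniform $\xi$. If that mean is $\bar g$ plus an even function, then the threshold $t=0$ and the interval $I=[0,1]$ give
$$\operatorname{osc}(g_0)\ge\tfrac12\int_0^1\bar g\ge\tfrac1{100}$$
for small $\alpha$. So Assumption 2.2 holds in both families below.

**First term.** Keep the Gaussian design, and let $\mathbb E[y\mid\mathbf x]=\bar g(z)$. Assumption 2.1 holds for large $M_*$. The $\chi^2$ divergence of one observation from $\mathbb P_0$ is at most $2\mathbb E_0q^2\le C\varepsilon^2$. The Kullback–Leibler divergence of the sample is thus at most $Cm\varepsilon^2$, and Fano's inequality gives $m\ge cH_0/\varepsilon^2$.

**Second term.** Let $D=\varepsilon^{-1/s}$ and $\vartheta(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$. For independent uniform signs $\varsigma_j$, put
$$\zeta(z)=\sum_{j\ge0}\varsigma_j\,\vartheta(D|z|-j).$$
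This function is even, bounded by $\sqrt2$, and $\pi D$-Lipschitz. At every $z$ it satisfies $\mathbb E_\varsigma\zeta(z)=0$ and $\mathbb E_\varsigma\zeta(z)^2=1$.

Give $\mathbf x$ the density $1+2q(\mathbf x)\zeta(z)$ with respect to the standard Gaussian law, and let
$$\mathbb E[y\mid\mathbf x]=\bar g(z)+\zeta(z)/2 .$$
By (12), the density integrates to one and lies in $[1/2,3/2]$. The conditional mean lies in $(-1,1)$.

We check Assumption 2.1. Part (ii) holds because the density is at most $3/2$. The density of $P\mathbf x$ at $X$ is the standard planar Gaussian density multiplied by
$$1+2\,\mathbb E\big[(q\zeta)(P^TX+\mathbf x_\perp)\big],\qquad\mathbf x_\perp\sim N(0,I-P^TP).$$
This factor lies in $[1/2,3/2]$. For $X\in\mathcal B^2(5)$, inequality (12) gives $\mathbb E|q(P^TX+\mathbf x_\perp)|\le\alpha$. Between $X$ and $X'\in\mathcal B^2(5)$, the factor therefore changes by at most
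$$C\|X-X'\|+C\alpha\min\{1,D\|X-X'\|\}\le C\|X-X'\|^s,$$
because $\alpha D^s=10$. Hence part (i) holds with an absolute $M_*$.

The likelihood ratio of one observation with respect to $\mathbb P_0$ is
$$\mathcal L_\varsigma=\frac{(1+2q\zeta)\big(1+y(\bar g+\zeta/2)\big)}{1+y(\bar g+q)} .$$
It lies in $[0,4]$, and $\mathbb E_\varsigma\mathcal L_\varsigma=1$ at every $(\mathbf x,y)$.

Let $E_j=\{j\le D|z|<j+1\}$ and $\pi_j=\mathbb P_0(E_j)\le1/D$. For an independent copy $\varsigma'$ of the signs, put
$$Y_j=\mathbb E_0\big[(\mathcal L_\varsigma-1)(\mathcal L_{\varsigma'}-1)\mathbf 1_{E_j}\big].$$
Each $Y_j$ is centered, satisfies $|Y_j|\le9\pi_j$, and depends only on the signs with indices $j$ and $j+1$. So the even-indexed $Y_j$ are independent, and so are the odd-indexed ones.

Let $\mathbb Q_i$ be the law of the whole sample, averaged over $\varsigma$. The Cauchy–Schwarz inequality, applied to the two parities, and Hoeffding's lemma give
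$$1+\chi^2(\mathbb Q_i\|\mathbb P_0^{\otimes m})=\mathbb E\Big(1+\sum_jY_j\Big)^m\le\mathbb Ee^{m\sum_jY_j}\le e^{Cm^2\sum_j\pi_j^2}\le e^{Cm^2/D}.$$
Thus $\mathrm{KL}(\mathbb Q_i\|\mathbb P_0^{\otimes m})\le Cm^2/D$. The estimator succeeds with probability at least $2/3$ for each $\varsigma$, and hence under $\mathbb Q_i$. Fano's inequality gives $m\ge c\sqrt{DH_0}=c\sqrt{H_0}\,\varepsilon^{-1/(2s)}$. Averaging the two lower bounds proves the theorem. ∎

## 6. Conclusions

The sample size $k\varepsilon^{-2}\log(Lr/\varepsilon)$ for nonlinear recovery requires neither a known score, nor moments of the response, nor a smooth link. It is attainable when the planar marginals of the measurements are locally positive and Hölder of order above $1/4$. Below that order, the optimal sample size contains the additional term $\sqrt{k\log(Lr/\varepsilon)}\,\varepsilon^{-1/(2s)}$. The exact logarithmic factor at $s=1/4$ remains open, as does the question of which generators and links admit an efficient algorithm at these rates.

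# Supplementary material

## 7. Proof of Lemma 5.1

Constants in this section do not depend on $\kappa$. Let $\omega=p/\hat p$ on $\mathcal B^2(4)$, and extend it to $\mathbb R^2$ by composing with the nearest-point projection onto that disk. Then $|\omega-1|\le\kappa$, and $\omega$ is $s$-Hölder with constant $C$. In the definition of $T(g,v)$ we have
$$h_j(X,X')p(X)p(X')=\Phi_j(X)K(X,X')\,\omega(X)\omega(X').$$

**The main term.** Let $T^\circ(g,v)$ be the vector obtained by replacing $\omega$ by $1$. We have $\int K(X,X')dX'=1$. The function $X\mapsto\int K(X,X')g(\langle X',v\rangle)dX'$ depends only on $\langle X,b\rangle$, so by (3) it contributes nothing. Thus
$$T_j^\circ(g,v)=W_j^{-1/2}\int g(\langle X,v\rangle)\Phi_j(X)\,dX .$$
By (3), $T^\circ(g,b)=0$. By (2), together with $\int\psi=1$, $\int\psi'=0$ and $|\langle a,b^\perp\rangle|=\Delta$, we get $\|T^\circ(g,a)\|=A(g)$. The two inequalities of the lemma will therefore follow from
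$$\|T(g,v)-T^\circ(g,v)\|\le C\kappa(A(g)+\Delta),\qquad v\in\{a,b\}.\tag{13}$$

**Two lower bounds on $A(g)$.** Write $g_\chi=\chi g$, so that $\gamma_j=\mathrm ij\,\widehat{g_\chi}(j)+\widehat{\chi'g}(j)$. By Parseval's identity, the sequences $\widehat{g_\chi}$ and $\widehat{\chi'g}$ have $\ell_2$ norm at most $C$. For $|j|\le J$, use $\min\{1,x\}\le2x/(1+x)$ with $x=\Delta|j|$. For $|j|>J$, use $W_j\ge\varepsilon^{-2}\ge\Delta^{-2}$. Together these give
$$\Big(\sum_{j\in\mathbb Z}\frac{\min\{1,\Delta|j|\}^2\,|\widehat{g_\chi}(j)|^2}{W_j}\Big)^{1/2}\le2A(g)+C\Delta.\tag{14}$$

Next suppose that $\operatorname{osc}(g)\ge\rho/2$, attained at the interval $I$. Let $\phi$ be the Lipschitz function supported in $[-1,1]$ with $\phi'=\mathbf 1_I-\frac{|I|}2\mathbf 1_{[-1,1]}$. Since $\phi'$ has total variation at most $4$, the Fourier series $\phi=\sum_j\phi_je^{\mathrm iju}$ on $[-\pi,\pi]$ has $|\phi_j|\le C/(1+j^2)$. The series and its derivative converge in $L_2$. As $\phi=\chi\phi$,
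$$\rho/2\le\Big|\int g\phi'\Big|=\Big|\sum_j\phi_j\gamma_j\Big|.$$
We have $\sum_j|\gamma_j|^2/(1+j^2)\le C$, so by Cauchy–Schwarz the terms with $|j|>N$ contribute at most $CN^{-1/2}$. Hence there is $N=N(\rho)$ such that $|\gamma_j|\ge c$ for some $|j|\le N$. If $\kappa\le1/N$, then $J\ge N$, and $W_j\le1+2N^{2\sigma}$ for this $j$. This single term gives $A(g)\ge c\Delta$.

**An auxiliary norm.** Fix $v\in\{a,b\}$. For $\Psi\in L_2(\mathbb R^2)$, define the truncated fractional Sobolev norm
$$\|\Psi\|_*^2=\|\Psi\|^2+\lambda^2\int_{1/(2J)}^1\|\Psi(\cdot+tv)-\Psi\|^2\,t^{-1-2\sigma}dt .$$
By (4), $\lambda^2\int_{1/(2J)}^1t^{2s}\,t^{-1-2\sigma}dt=\kappa^2$. We need three properties.

(a) *If $|q|\le C\kappa$ and $q$ is $s$-Hölder with constant $C$, then $\|q\Psi\|_*\le C\kappa\|\Psi\|_*$.*

The increment of $q\Psi$ under the shift $tv$ has norm at most $C\kappa\|\Psi(\cdot+tv)-\Psi\|+Ct^s\|\Psi\|$. Squaring and integrating gives the claim.

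(b) *If $\Psi$ is supported in $\mathcal B^2(3)$ and $\Psi_v(U)=\int\Psi(Uv+xv^\perp)dx$, then $\sum_{j\in\mathbb Z}W_j|\widehat{\Psi_v}(j)|^2\le C\|\Psi\|_*^2$.*

For $0\le t\le1$, the function $\Psi_v$ and its increment by $t$ are supported in $[-4,4]$. Cauchy–Schwarz in $x$, followed by Parseval's identity on two periods, gives
$$\sum_j|\widehat{\Psi_v}(j)|^2\le C\|\Psi\|^2,\qquad\sum_j|e^{\mathrm ijt}-1|^2|\widehat{\Psi_v}(j)|^2\le C\|\Psi(\cdot+tv)-\Psi\|^2 .$$
For $j\ne0$, put $t_0=1/(2(|j|\wedge J))$. The interval $[t_0,2t_0]$ lies in $[1/(2J),1]$. Since $|j|t_0\ge1/2$, the average of $|e^{\mathrm ijt}-1|^2$ over this interval is at least an absolute positive constant. Hence
$$\int_{1/(2J)}^1|e^{\mathrm ijt}-1|^2t^{-1-2\sigma}dt\ge c(|j|\wedge J)^{2\sigma},$$
which proves (b).

(c) *Let $\sum_{|j|\le J}W_j|z_j|^2\le1$. Let $F$ be supported in $\mathcal B^2(3)$, with supremum and Lipschitz constant at most $C$. Then $\Psi(X)=F(X)\sum_{|j|\le J}z_je^{\mathrm ij\langle X,a\rangle}$ has $\|\Psi\|_*\le C$.*

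Parseval's identity and $|\langle a,v\rangle|\le1$ give $\|\Psi\|\le C$ and
$$\|\Psi(\cdot+tv)-\Psi\|^2\le C\sum_j|z_j|^2\big(\min\{1,|j|t\}^2+t^2\big).$$
Now use $t^2\le t^{2s}$ and $\int_0^\infty\min\{1,|j|t\}^2t^{-1-2\sigma}dt\le C|j|^{2\sigma}$, which holds because $0<\sigma<1$.

**Proof of (13).** Take $z$ with $\sum_{|j|\le J}W_j|z_j|^2\le1$, and put $\Phi=\sum_jz_j\Phi_j$. By duality, it suffices to bound
$$\mathcal E=\iint\big[g(\langle X,v\rangle)-g(\langle X',v\rangle)\big]\Phi(X)K(X,X')\big(\omega(X)\omega(X')-1\big)\,dX\,dX'$$
in modulus by $C\kappa(A(g)+\Delta)$.

Use (2) to write $\Phi=\chi(u)\Theta+\Xi$, where $\Xi$ collects the terms containing $\chi'$. Then $\|\Xi\|\le C\Delta$. Multiply $\Theta$ by a fixed smooth function of $u$ that equals $1$ on $[-2,2]$ and vanishes off $[-5/2,5/2]$. This does not change $\chi(u)\Theta$, and both $\Theta$ and $\Xi$ are now supported in $\mathcal B^2(3)$. The factors $\Delta|j|/(1+\Delta|j|)$ and $1/(1+\Delta|j|)$ are at most one. So $\Theta$ is a sum of two functions of the form in (c), and $\|\Theta\|_*\le C$.

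Substitute $X'=X+e$. Only shifts with $|\langle e,b\rangle|\le\varepsilon$ and $|\langle e,b^\perp\rangle|\le4$ contribute. On this set the measure $\varepsilon^{-1}\psi(\langle e,b\rangle/\varepsilon)\,de$ has mass $8$, and $\tau:=\langle e,v\rangle$ satisfies $|\tau|\le\varepsilon+4\Delta\le5\Delta$. Put $U=\langle X,v\rangle$ and
$$q_e(X)=\psi(\langle X+e,b^\perp\rangle)\big(\omega(X)\omega(X+e)-1\big).$$
Then $|\mathcal E|\le8\sup_e|\mathcal E_e|$, where
$$\mathcal E_e=\int\Phi(X)q_e(X)\big[g(U)-g(U+\tau)\big]dX .$$
The function $q_e$ satisfies the hypotheses of (a).

If $|\tau|>1$, then $\Delta>1/5$, and $|\mathcal E_e|\le C\kappa\le C\kappa\Delta$.

Suppose $|\tau|\le1$. On $\mathcal B^2(3)$ we have $|u-U|\le3\|a-v\|\le3\sqrt2\Delta$. Since $\chi$ is Lipschitz and $0\le g\le1$,
$$\big|\chi(u)[g(U)-g(U+\tau)]-[g_\chi(U)-g_\chi(U+\tau)]\big|\le C\Delta .$$
Set $\Psi=\Theta q_e$, so that $\|\Psi\|_*\le C\kappa$ by (a). The last display and the bound on $\Xi$ give
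$$|\mathcal E_e|\le\Big|\int\Psi_v(U)\big[g_\chi(U)-g_\chi(U+\tau)\big]dU\Big|+C\kappa\Delta .$$
All functions in this integral are supported in $[-3,3]$. By Parseval's identity on $[-\pi,\pi]$ and $|\tau|\le5\Delta$, its modulus is at most
$$C\sum_{j\in\mathbb Z}|\widehat{\Psi_v}(-j)|\,\min\{1,\Delta|j|\}\,|\widehat{g_\chi}(j)| .$$
By Cauchy–Schwarz, (b) and (14), this is at most $C\kappa(A(g)+\Delta)$. This proves (13) and the lemma. ∎

## 8. Proof of Lemma 5.2

Put $\Phi=\sum_j\bar z_jW_j^{-1/2}\Phi_j$. By (2) and Parseval's identity, $\|\Phi\|\le C\|z\|_\Lambda$. The variable $\langle z,V\rangle$ is a two-sample U-statistic in the observations $o=(X,y)$ and $o'=(X',y')$. Its kernel $h$ satisfies $|h(o,o')|\le M^2|\Phi(X)|K(X,X')$. Expanding the variance gives
$$\operatorname{Var}\langle z,V\rangle\le\frac{\mathbb E(\mathbb E[h\mid o])^2+\mathbb E(\mathbb E[h\mid o'])^2}\ell+\frac{\mathbb Eh^2}{\ell^2}.$$
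The density of $X$ is at most $M$ on $\mathcal B^2(4)$. Also,
$$\int K\,dX'=1,\qquad\int_{\mathcal B^2(3)}K\,dX\le C,\qquad K\le C/\varepsilon.$$
Hence $|\mathbb E[h\mid o]|\le C|\Phi(X)|$. By Cauchy–Schwarz, $(\mathbb E[h\mid o'])^2\le C\int|\Phi(X)|^2K(X,X')\,dX$. The first numerator is therefore at most $C\|\Phi\|^2$. Finally $\mathbb Eh^2\le C\|\Phi\|^2/\varepsilon$, and $\ell\varepsilon\ge1$ completes the proof. ∎

## 9. Proof of Lemma 5.3

Put $\iota=C_0^{-2}$, and let $Y(S')$ denote the expression in braces in (6). We use the following union bound. If each of at most $B$ events has conditional probability at most $x\le1$ given the preceding history, then at least $n$ of them occur with probability at most $2^Bx^n$. We construct three events.

*First event.* Condition on $V_1,\dots,V_B$. For fixed $S$ and $i>B$, Chebyshev's inequality gives $|\langle V_S,V_i-\mu\rangle|\le C_0\nu\|V_S\|_\Lambda$ except with probability $\iota$. So, except with probability $4^B\iota^{B/2}$, every nonempty $S$ satisfies
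$$\langle V_S,\mu\rangle-2C_0\nu\|V_S\|_\Lambda\le Y(S)\le\langle V_S,\mu\rangle.\tag{15}$$

*Second event.* Let $\mathcal G=\{i\le B:|\langle V_i-\mu,\mu\rangle|\le C_0\nu\|\mu\|\}$. By Chebyshev's inequality, $|\mathcal G|\ge3B/4$ except with probability $2^B\iota^{B/4}$.

*Third event.* Fix $S\subset\{1,\dots,B\}$ with $|S|\ge B/4$. Go through $S$ in increasing order, keeping a running sum $\Sigma$ that starts at zero. Accept $i$, and add $V_i-\mu$ to $\Sigma$, if
$$\|V_i-\mu\|_\Lambda\le C_0\nu\|\Lambda\|_F\quad\text{and}\quad\langle\Lambda\Sigma,V_i-\mu\rangle\le C_0\nu\|\Sigma\|_\Lambda .$$
We have $\mathbb E\|V_i-\mu\|_\Lambda^2\le\nu^2\|\Lambda\|_F^2$ and $\|\Lambda\Sigma\|_\Lambda\le\|\Sigma\|_\Lambda$. So each index is rejected with conditional probability at most $2\iota$. Except with probability $4^B(2\iota)^{B/8}$, for every such $S$ the accepted set $S'$ has at least $B/8$ elements.

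Let $x$ be the largest value of $\|\Sigma\|_\Lambda$ during the run. Summing the increments of $\|\Sigma\|_\Lambda^2$ gives
$$x^2\le BC_0^2\nu^2\|\Lambda\|_F^2+2BC_0\nu x.$$
Thus $x\le C_0\nu(\sqrt B\|\Lambda\|_F+2B)$, and
$$\|V_{S'}\|_\Lambda\le\|\mu\|+8C_0\nu\big(\|\Lambda\|_F/\sqrt B+2\big).\tag{16}$$

For a large absolute $C_0$, the three events hold together with probability at least $1-e^{-B}$. Taking $S=\mathcal G$ in (6) and using (15) gives
$$Q\le\|\mu\|^2+C_0\nu\|\mu\|.$$
Conversely, every $S$ with $|S|\ge B/2$ has $|S\cap\mathcal G|\ge B/4$. So $S\cap\mathcal G$ contains a nonempty set $S'$ satisfying (16). By (15),
$$Q\ge\|\mu\|^2-3C_0\nu\|\mu\|-16C_0^2\nu^2\big(\|\Lambda\|_F/\sqrt B+2\big).$$
The lemma follows from $3C_0\nu\|\mu\|\le\frac12\|\mu\|^2+\frac92C_0^2\nu^2$. ∎

## 10. Proof of Proposition 2.1

Let $p_P$ be the density of $P\mathbf x$. Integrating out the other coordinates shows that $p_P\in W^{1,1}(\mathbb R^2)$ and
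$$\nabla p_P(X)=-p_P(X)\,\mathbb E[PS_p(\mathbf x)\mid P\mathbf x=X].$$
For $q\ge4$, put $u_q=p_P^{1/q}$. Apply the chain rule to $(p_P+t)^{1/q}-t^{1/q}$ and let $t\downarrow0$. With Jensen's inequality, this gives
$$\|u_q\|_{L_q}=1,\qquad\|\nabla u_q\|_{L_q}\le q^{-1}\big(\mathbb E\|PS_p(\mathbf x)\|^q\big)^{1/q}\le2K_0/\sqrt q .$$
Morrey's inequality (Brezis, 2011, Theorem 9.12 and its proof) says that $u_q$ has a continuous version with
$$|u_q(X)-u_q(X')|\le C'\|\nabla u_q\|_{L_q}\|X-X'\|^{1-2/q},$$
where $C'$ is an absolute constant for $q\ge4$.

Take $q=4$. The function $u_4$ is $\frac12$-Hölder with constant $C'K_0$ and has unit $L_4$ norm, so it is bounded in terms of $K_0$. Hence $p_P=u_4^4$ is bounded and $\frac12$-Hölder, with constants depending only on $K_0$.

It remains to bound $p_P$ from below. Let $R_0=16\Gamma^2$. Markov's inequality gives $\mathbb P(\|P\mathbf x\|\le R_0)\ge1/2$, so $p_P(X_0)\ge(2\pi R_0^2)^{-1}$ at some $X_0\in\mathcal B^2(R_0)$. For $X\in\mathcal B^2(5)$,
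$$u_q(X)\ge(2\pi R_0^2)^{-1/q}-2C'K_0(R_0+5)/\sqrt q .$$
The right side is at least $1/2$ for some $q$ depending only on $K_0$ and $\Gamma$. For this $q$, we get $p_P\ge2^{-q}$ on $\mathcal B^2(5)$. ∎
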